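# A Universal L₁ Bernstein Inequality and Exact Outlier Correction by Weighted Least Absolute Deviation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation (LAD) fitting, and the neural networks that perform it, are valued for resisting spiky noise. Whether they do so depends on the design matrix. This paper gives one guarantee that covers every design of full column rank. Suppose that, in each nonzero signal of a linear model, the runs of samples with a common nonzero sign have mean length at least $1/\nu$. We prove that there are fixed weights, depending only on the design, with which LAD exactly corrects response errors of arbitrary size. The conditions are that the other samples are noise-free, that every window of $\ell$ samples holds at most $\delta\ell+D$ outliers, and that $\delta+(\pi^2/4)D\nu<1/2$. Over the class of all designs, the constant $\pi^2/4$ cannot be lowered. The result follows from a sharp $L_1$ Bernstein inequality whose only hypothesis is a bound on sign changes. For an $N$-dimensional Chebyshev system sampled at any $M\ge 3N$ distinct nodes, $\nu$ may be replaced by $N/M$, and a linear program of polynomial size yields the weights. In particular, $10N$ samples suffice to correct an outlier in every third position.

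**Index Terms:** Bernstein inequality; Chebyshev system; curve fitting; least absolute deviation (LAD); neural network; outlier correction.

## I. Introduction

Least absolute deviation (LAD) fitting is a standard remedy for measurements corrupted by spikes. Let $A\in\mathbf R^{M\times N}$ be a design matrix with rows $a_i$, let $b\in\mathbf R^M$ be the data, and let $\mathcal X\subset\mathbf R^N$ express prior constraints. With weights $w_i\ge0$, the problem is

$$\text{Minimize}\quad \sum_{i=1}^M w_i\,|a_i\cdot x-b_i|\qquad\text{subject to}\quad x\in\mathcal X. \tag{1}$$

Wang and Peterson [1] constructed a globally convergent network of adders, limiters and integrators for unit weights and linear equality constraints. Their aim was robust fitting in spectroscopy and brain imaging. As evidence, they fitted a cubic plus an exponential to data containing two outliers.

Convergence to the LAD solution does not show that this solution is correct. For the one-parameter design $a_i=3^i$, a single error in $b_M$ moves the unweighted estimate arbitrarily far, however large $M$ is. Weights can repair this example, and a network absorbs them into its gains at no cost in hardware. The underlying question is therefore for which designs, and against which outliers, a fixed LAD network can be made exact.

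Earlier answers that allow a constant fraction of outliers concern particular designs. Logan [2] and Donoho and Logan [3] treated band-limited signals, the latter under a bound on the local density of the corrupted set. Gaussian random designs were treated in [4] and [5]. Conditions on the total measure or number of the outliers appear in [6] and [7], where the admissible fraction for polynomials tends to zero with the degree.

The closest work is that of Kane, Karmalkar and Price [8]. They show that weighted LAD for polynomials tolerates any local outlier fraction below one half. Their argument needs samples in every cell of a Chebyshev partition, which takes on the order of $N^2$ equispaced samples. It also rests on a Bernstein inequality specific to polynomials; see [9] and [10] for such inequalities. For general designs, weights have been chosen to reduce or equalize leverage [11], [12]. Section IV-B shows that nearly equal leverage is not enough.

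We show that a count of sign changes suffices. Let $1/\nu$ be the smallest mean length of the sign runs of a nonzero signal $Ax$. Then there are weights for which every weighted signal $f=(w_i\,a_i\cdot x)_i$ obeys

$$\sum_i|f_{i+1}-f_i|\le\frac{\pi^2}{2}\,\nu\sum_i|f_i|. \tag{2}$$

No smoothness, conditioning or node spacing is assumed. Suppose now that each window of $\ell$ samples holds at most $\delta\ell+D$ outliers, the other samples are exact, and the true parameter lies in $\mathcal X$. It follows from (2) that (1) recovers this parameter whenever

$$\delta+\frac{\pi^2}{4}D\nu<\frac12 . \tag{3}$$

The constants in (2) and (3) are the best possible over all designs. Both guarantees extend from sequences to arbitrary connected graphs, and hence to images. For Chebyshev systems, including the model fitted in [1], the weights can be found in polynomial time.

Several ideas in the proofs are classical. Obtaining a change of density from convex separation and stable random variables goes back to factorization theory [13]. Measuring length by random hyperplanes is Crofton's method. Signs of Cauchy projections were studied in [14], where the probability of disagreement is bounded from above; we need a sharp bound from below. The equioscillating vectors of Section III-C are discrete versions of Karlin's snakes [15]. The passage from a concentration bound to exact recovery is Logan's argument.

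Section II fixes the terminology and the quoted results. Section III contains the theorems and their proofs. Section IV works out three examples, and Section V concludes.

## II. Preliminary Results and Definitions

Throughout, $A$ has rank $N$ and $V=\{Ax:x\in\mathbf R^N\}$. The entrywise product is written $w\circ v$, and $\operatorname{sgn}0=0$.

**Definition 1 (Variation).** Let $G$ be a connected graph on $\{0,1,\dots,M\}$, with parallel edges allowed. Every $f\in\mathbf R^M$ is extended by $f_0=0$, and

$$\mathrm{TV}(f)=\sum_{ij\in G}|f_i-f_j|.$$

For $S\subset\{1,\dots,M\}$, let $\partial S$ be the number of edges with exactly one end in $S$. The *chain* is the graph with edges $\{0,1\},\{1,2\},\dots,\{M-1,M\},\{M,0\}$.

**Definition 2 (Oscillation Rate).** Put $n(v)=\frac12\mathrm{TV}(\operatorname{sgn}v)$, and

$$n_{\max}=\max_{v\in V}n(v),\qquad \nu=\max_{v\in V\setminus\{0\}}\frac{n(v)}{|\operatorname{supp}v|}.$$

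On the chain, $n(v)$ is the number of maximal runs of consecutive samples with a common nonzero sign.

**Definition 3 (Scattered Set).** Let $\delta,D\ge0$, and let $\tau$ be a measure on $\{1,\dots,M\}$. A set $E$ is *$(\delta,D)$-scattered for $\tau$* if

$$\tau(E\cap S)\le\delta\,\tau(S)+\frac D2\,\partial S\qquad\text{for all }S\subset\{1,\dots,M\}.$$

When $\tau$ is not named, it is the counting measure. On the chain, every set splits into maximal intervals with two boundary edges each. The condition then reads $|E\cap I|\le\delta|I|+D$ for all intervals $I$.

**Definition 4 (Chebyshev Design [15]).** The matrix $A$ is a *Chebyshev design* if all its $N\times N$ minors, with rows in increasing order, are positive.

Suppose that no nontrivial combination of $N$ continuous functions on an interval has $N$ zeros. Sampling them at increasing nodes gives a Chebyshev design, after possibly negating one function. Examples include polynomials, real exponentials with distinct rates, Gaussians of common width with distinct centers, and the system $1,t,t^2,t^3,e^{t/2}$ of [1].

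By Cramer's rule, any $N+1$ rows of a Chebyshev design satisfy a linear relation with strictly alternating coefficients. Hence no $v\in V$ has more than $N-1$ sign changes.

**Lemma 1 (Convex Alternative [16]).** Let $\varphi_1,\dots,\varphi_R$ be real convex functions on a nonempty convex set $U$. If no point of $U$ makes all of them negative, then there is a nonzero $\lambda\ge0$ with $\sum_r\lambda_r\varphi_r\ge0$ on $U$.

**Lemma 2 (Elementary Vectors [17]).** Up to scalar multiples, $V$ has finitely many nonzero vectors $v^1,\dots,v^R$ of inclusion-minimal support. Every $v\in V$ can be written as $v=\sum_rc_rv^r$ with $|v_i|=\sum_r|c_rv_i^r|$ for all $i$.

**Lemma 3 (Laws of Large Numbers [18], [19]).**

1) If $g\in\mathbf R^R$ has independent standard Cauchy entries, then $\|g\|_1/(R\log R)\to2/\pi$ in probability as $R\to\infty$.
2) For independent samples from any distribution on $\mathbf R^N$, the empirical frequencies of the sets $\{g:(y\cdot g)(y'\cdot g)\le0\}$ converge in probability to their true probabilities, uniformly in $y,y'$.

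**Lemma 4 (LAD Network [1, Th. 1]).** Let $P$ clip each coordinate to $[-1,1]$, and suppose that $C^Tx=d$ is solvable. Consider the network

$$\begin{aligned}
\dot x&=-C(C^Tx-d-z)-A^TP(y+Ax-b),\\
\dot y&=-(AA^T+I)y+P(y+Ax-b)+ACz,\\
\dot z&=d-C^T(x-A^Ty+Cz).
\end{aligned}\tag{4}$$

From every initial state, $x(t)$ converges to a minimizer of $\|Ax-b\|_1$ subject to $C^Tx=d$.

## III. Theory of Outlier Correction by Weighted LAD

### A. A Bernstein Inequality for an Arbitrary Design

**Theorem 1.** Let $A$ be any design of rank $N$, and let $G$ be any connected graph as in Definition 1.

1) There are positive weights $w$ such that, with $\kappa=\pi^2\nu/2$,

$$\mathrm{TV}(w\circ v)\le\kappa\,\|w\circ v\|_1\qquad\text{for all }v\in V. \tag{5}$$

2) There is a positive probability vector $\tau$ such that, with $\kappa'=\pi^2n_{\max}/2$ and entrywise division,

$$\mathrm{TV}(v/\tau)\le\kappa'\,\|v\|_1\qquad\text{for all }v\in V. \tag{6}$$

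The first part selects weights for the estimator. The second describes the unweighted estimator. The proof rests on two propositions, of which the first is a Crofton inequality for $\ell_1$ with no dependence on the dimension.

**Proposition 1.** Let $p,q\in\mathbf R^R$ satisfy $\|p\|_1=\|q\|_1=1$, and let $\xi$ have independent standard Cauchy entries. Then

$$\Pr\{\operatorname{sgn}(\xi\cdot p)\ne\operatorname{sgn}(\xi\cdot q)\}\ge\frac2{\pi^2}\|p-q\|_1 .$$

*Proof:* The cases $q=\pm p$ are immediate, so assume that $p$ and $q$ are linearly independent. Write $X=\xi\cdot p$ and $Y=\xi\cdot q$. Since $\mathbb E\cos(\xi\cdot u)=e^{-\|u\|_1}$,

$$\mathbb E[\sin(tX)\sin(t'Y)]=\tfrac12\left(e^{-\|tp-t'q\|_1}-e^{-\|tp+t'q\|_1}\right).$$

The integrals $\frac2\pi\int_{1/T}^T\sin(tX)\,dt/t$ are uniformly bounded and tend to $\operatorname{sgn}X$. Therefore

$$\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\frac2{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{e^{-\|tp-t'q\|_1}-e^{-\|tp+t'q\|_1}}{tt'}\,dt\,dt'.$$

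This integral converges absolutely. Indeed, the two norms differ by at most $2\min(t,t')$, and both are at least a positive multiple of $t+t'$. Setting $t'=st$ and evaluating the Frullani integral in $t$ gives

$$\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\frac2{\pi^2}\int_0^\infty\log\frac{\|p+sq\|_1}{\|p-sq\|_1}\,\frac{ds}s .$$

The probability to be bounded is $\Pi=\frac12(1-\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y])$. We have $\int_0^\infty\log\frac{1+s}{|1-s|}\,\frac{ds}s=\frac{\pi^2}2$ and $\|p+sq\|_1\le1+s$. Hence

$$\Pi\ge\frac1{\pi^2}\int_0^\infty\log\frac{\|p-sq\|_1}{|1-s|}\,\frac{ds}s. \tag{7}$$

Let $\sigma=\operatorname{sgn}(p-q)$, $\alpha=\sigma\cdot p$ and $\beta=\sigma\cdot q$. Then $|\alpha|,|\beta|\le1$ and $\alpha-\beta=\|p-q\|_1$. Moreover,

$$\|p-sq\|_1\ge\max\{|1-s|,\,|\alpha-s\beta|\}.$$

The substitution $\zeta=(\alpha-s\beta)/(1-s)$ maps $(0,\infty)\setminus\{1\}$ bijectively onto $\mathbf R\setminus[\beta,\alpha]$, with

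$$\frac{ds}s=\frac{(\alpha-\beta)\,d\zeta}{(\zeta-\alpha)(\zeta-\beta)}.$$

Thus (7) yields

$$\Pi\ge\frac{\alpha-\beta}{\pi^2}\int_1^\infty\left[\frac1{(\zeta-\alpha)(\zeta-\beta)}+\frac1{(\zeta+\alpha)(\zeta+\beta)}\right]\log\zeta\,d\zeta .$$

By the arithmetic–geometric mean inequality, the bracket is at least $2/\zeta^2$. Since $\int_1^\infty\zeta^{-2}\log\zeta\,d\zeta=1$, the claim follows. ∎

**Proposition 2.** Let $p_1,\dots,p_M\in\mathbf R^R$ be the rows of a nonzero matrix whose columns lie in $V$, and let $S=\{i:p_i\ne0\}$. Put $\hat p_i=p_i/\|p_i\|_1$ for $i\in S$, and $\hat p_i=0$ at all other vertices. Then

$$\Lambda:=\sum_{ij\in G}\|\hat p_i-\hat p_j\|_1<\frac{\pi^2}2\min\{\nu|S|,\ n_{\max}\}.$$

*Proof:* For $\xi$ as above, the vector $v=(\xi\cdot p_i)_i$ lies in $V$ and almost surely has support $S$. Hence $\mathbb E\,n(v)\le\min\{\nu|S|,n_{\max}\}$.

By Proposition 1, an edge inside $S$ contributes at least $\frac2{\pi^2}\|\hat p_i-\hat p_j\|_1$ to $\mathbb E\,n(v)$. An edge with exactly one end in $S$ contributes $\frac12>\frac2{\pi^2}$ to $\mathbb E\,n(v)$ and $1$ to $\Lambda$. Such an edge exists, because $G$ is connected and $0\notin S$. The remaining edges contribute to neither sum. ∎

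*Proof of Theorem 1:* By Lemma 2 and the triangle inequality, it suffices to establish (5) and (6) for $v^1,\dots,v^R$.

For part 1, consider the convex functions

$$\varphi_r(w)=\mathrm{TV}(w\circ v^r)-\kappa\sum_iw_i|v_i^r|$$

on the open positive orthant. Suppose that no $w$ makes all of them negative, and take $\lambda$ from Lemma 1. Apply Proposition 2 to $p_i=(\lambda_rv_i^r)_r$. Choose $w_i=1/\|p_i\|_1$ on $S$ and $w_i=1$ elsewhere. Then

$$\sum_r\lambda_r\varphi_r(w)=\Lambda-\kappa|S|<0,$$

which contradicts the choice of $\lambda$.

For part 2, use $\varphi_r(w)=\mathrm{TV}(w\circ v^r)-\kappa'\|v^r\|_1$ on the convex set $U=\{w>0:\sum_i1/w_i\le1\}$. Suppose again that no $w$ makes all of them negative. Scale the resulting $\lambda$ so that $\sum_i\|p_i\|_1=1$. Choose $w_i=(1+\eta)/\|p_i\|_1$ on $S$, and take the other weights so large that $w\in U$. For small $\eta>0$,

$$\sum_r\lambda_r\varphi_r(w)=(1+\eta)\Lambda-\kappa'<0,$$

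again a contradiction. So some $w\in U$ makes all $\varphi_r$ negative. Normalizing $(1/w_i)_i$ to a probability vector $\tau$ gives (6), since $v/\tau$ is $w\circ v$ multiplied by a number at most one. ∎

Each $v^r$ is determined, up to scale, by $N-1$ independent rows on which it vanishes. Hence $R\le\binom M{N-1}$. Weights satisfying (5) therefore solve a linear program whose size is polynomial in the size of $G$ when $N$ is fixed.

### B. Exact Correction and the Sharp Constant

**Theorem 2.** Let $w\ge0$ satisfy (5) with some constant $\kappa$. Let $E$ be $(\delta,D)$-scattered, with $\theta=\delta+D\kappa/2<1/2$. Fix any $b\in\mathbf R^M$ and $x^*\in\mathcal X$. Then every $\hat x$ whose cost in (1) is at most that of $x^*$ satisfies

$$\|w\circ A(\hat x-x^*)\|_1\le\frac2{1-2\theta}\sum_{i\notin E}w_i|b_i-a_i\cdot x^*|. \tag{8}$$

In particular, the single weight vector of Theorem 1 makes $x^*$ the unique solution of (1) whenever $b=Ax^*$ outside a $(\delta,D)$-scattered set and (3) holds.

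Inequality (8) also holds for unit weights, with $\theta=\delta+D\kappa'/2<1/2$, if $E$ is $(\delta,D)$-scattered for the measure $\tau$ in (6).

*Proof:* Suppose that $E$ is scattered for a measure $\tau$. Apply Definition 3 to $S=\{i:|f_i|>t\}$ and integrate over $t>0$. Since $\int_0^\infty\partial\{|f|>t\}\,dt=\mathrm{TV}(|f|)\le\mathrm{TV}(f)$, we obtain

$$\sum_{i\in E}\tau_i|f_i|\le\delta\sum_i\tau_i|f_i|+\frac D2\mathrm{TV}(f).$$

Take the counting measure and $f=w\circ v$ in the weighted case. Take $f=v/\tau$ in the case of unit weights. Either way,

$$\sum_{i\in E}w_i|v_i|\le\theta\,\|w\circ v\|_1\qquad\text{for all }v\in V. \tag{9}$$

Now let $v=A(\hat x-x^*)$ and $r=b-Ax^*$, so that $\|w\circ(v-r)\|_1\le\|w\circ r\|_1$. Use $|v_i-r_i|\ge|r_i|-|v_i|$ on $E$ and $|v_i-r_i|\ge|v_i|-|r_i|$ off $E$. This gives

$$\sum_{i\notin E}w_i|v_i|-\sum_{i\in E}w_i|v_i|\le2\sum_{i\notin E}w_i|r_i|.$$

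By (9), the left side is at least $(1-2\theta)\|w\circ v\|_1$, which proves (8). If $r$ vanishes off $E$ and $w>0$, then $v=0$ and $\hat x=x^*$. ∎

**Corollary.** Take $w$ from Theorem 1. In (4), replace $A$ by $\operatorname{diag}(w)A$ and $b$ by $w\circ b$. Suppose that $C^Tx^*=d$, that (3) holds, and that $b=Ax^*$ outside a $(\delta,D)$-scattered set. Then $x(t)\to x^*$ from every initial state.

*Proof:* Combine Lemma 4 with Theorem 2. ∎

Theorem 2 also allows inequality constraints, but the network [1, eq. (28b)] should not be used to enforce them. For minimizing $|x|$ subject to $x\le1$, it has the nonoptimal equilibrium $x=y=z=-1$.

We next show that no other choice of weights improves the constant in (3) for all designs.

**Theorem 3.** For every $0<c<\pi^2/4$, there are a design on the chain and numbers $\delta,D>0$ with $\delta+cD\nu<1/2$ that have the following property. For every $w\ge0$, there is a vector $b$ supported on a $(\delta,D)$-scattered set for which $x^*=0$ is not the unique solution of the unconstrained problem (1). Consequently, $\pi^2/2$ is also the least constant valid for all designs in Theorem 1, part 1.

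*Proof:* Fix a large integer $L$ and put $\rho=(L-1)/(L-3)$. Terms written $o(1)$ tend to zero as $L\to\infty$.

*Choice of rows.* Let $g',g''\in\mathbf R^R$ have independent standard Cauchy entries. Call the pair *balanced* if

$$(1-2/L)\rho\|g'\|_1\ge\|g''\|_1,\qquad(1-2/L)\rho\|g''\|_1\ge\|g'\|_1. \tag{10}$$

Since $(1-2/L)\rho>1$, Lemma 3 lets us fix $R$ so that this has probability at least $1-1/L$. Put $N=2R$, and associate with the pair the two rows

$$a'=(\rho g',\,g''),\qquad a''=(g',\,\rho g'').$$

Say that a nonzero $x=(x',x'')$ *cuts* the pair if $(a'\cdot x)(a''\cdot x)\le0$. If $x'$ or $x''$ vanishes, this has probability zero. Otherwise $X=x'\cdot g'$ and $Y=x''\cdot g''$ are independent centered Cauchy variables, and a cut means $-Y/X\in[1/\rho,\rho]$.

The densities of $\log|X|$ and $\log|Y|$ are translates of $1/(\pi\cosh u)$. By the Cauchy–Schwarz inequality, the density of their difference is at most

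$$\int_{\mathbf R}(\pi\cosh u)^{-2}\,du=\frac2{\pi^2}.$$

The sign of $Y/X$ is uniform and independent of its modulus. So a cut has probability at most $(2/\pi^2)\log\rho$.

Now sample from the distribution conditioned on (10). By Lemma 3, there are $J$ balanced pairs of which every nonzero $x$ cuts a fraction at most

$$\gamma=\frac{2\log\rho}{\pi^2(1-1/L)}+\frac1{L^2}=\frac{4/\pi^2+o(1)}L .$$

*The design.* For each pair, form a segment as follows. List a block of $L$ copies of $a'$, then a block of $L$ copies of $a''$, and repeat this $L^2$ times. Concatenate the $J$ segments, so that $M=2L^3J$.

On an uncut segment, $Ax$ has a constant nonzero sign. On a cut segment, it has at most $2L^2$ runs. Since $\gamma<1$, the matrix $A$ has rank $N$, and

$$\nu\le\frac{J(1+2L^2\gamma)}{(1-\gamma)M}=\frac{4/\pi^2+o(1)}{L^2}.$$

Set $\delta=(L-1)/(2L)$ and $D=(L+1)/2$. For large $L$,

$$\delta+cD\nu\le\frac12-\frac{1-4c/\pi^2-o(1)}{2L}<\frac12 .$$

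*The outliers.* Given $w$, let $E'$ consist of the $L-1$ heaviest positions in each $a'$-block. Define $E''$ in the same way from the $a''$-blocks.

The function $t\mapsto|E'\cap[1,t]|-\delta t$ vanishes at multiples of $2L$. At the integers in between, it stays in $[-\frac12,\frac L2]$. The corresponding function for $E''$ stays in $[-\frac L2,\frac12]$. Both sets are therefore $(\delta,D)$-scattered.

Assign $E'$ to each of the first $R$ columns of $A$, and $E''$ to each of the others. An $a'$-block of total weight $\omega$ has weighted absolute mass $\omega(\rho\|g'\|_1+\|g''\|_1)$, summed over all columns. At least $(1-1/L)\omega\rho\|g'\|_1$ of this lies in assigned positions, and by (10) that is at least half. The same holds for the $a''$-blocks.

Summing over the blocks shows that some column $v$, with its assigned set $E$, satisfies

$$\sum_{i\in E}w_i|v_i|\ge\sum_{i\notin E}w_i|v_i|.$$

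Let $b$ equal $v$ on $E$ and zero elsewhere. The coordinate vector $x$ with $Ax=v$ then costs no more than $x^*=0$. The last assertion of the theorem follows from Theorem 2. ∎

### C. Weights for Chebyshev Designs by Linear Programming

From now on $G$ is the chain. Consider the following system in $w\in\mathbf R^M$ and $H\in\mathbf R^{(M+1)\times M}$, in which $w_0a_0$ and $w_{M+1}a_{M+1}$ stand for zero:

$$\begin{aligned}
&w_{i+1}a_{i+1}-w_ia_i=\sum_{j=1}^MH_{ij}a_j&&(0\le i\le M),\\
&\sum_{i=0}^M|H_{ij}|\le\kappa w_j&&(1\le j\le M),\\
&w\ge0,\qquad\sum_jw_j=1.
\end{aligned}\tag{11}$$

This is a linear program with $O(M^2)$ variables and constraints.

**Theorem 4.** Let $A$ be a Chebyshev design with $M\ge3N$, and let $\pi^2N/(2M)\le\kappa<2$. Then (11) is feasible. Every solution satisfies (5), and $\operatorname{diag}(w)A$ has rank $N$. Hence the exact recovery in Theorem 2 and its Corollary holds for these weights whenever $\delta+D\kappa/2<1/2$. For rational $A$ and $\kappa$, the weights can be computed in polynomial time.

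The dual of (11) involves length in the maximum norm, to which Proposition 1 does not apply. We transfer the problem to $\ell_1$ by means of equioscillating vectors.

In the next two propositions, $A$ is a Chebyshev design and $K=\{v\in V:\|v\|_\infty\le1\}$. We assume that

$$\max_{v\in K}v_i=1\qquad\text{for every }i. \tag{12}$$

A *snake* is a vector $u\in K$ that takes the values $1$ and $-1$ alternately, starting with either, at some $N-1$ increasing positions.

**Proposition 3.** Let $N\ge2$.

1) For each $i$ and each $|c|<1$, at most two snakes have $u_i=c$.
2) For $i<M$, every boundary point of the polygon $Q_i=\{(v_i,v_{i+1}):v\in K\}$ is the image of a snake.

*Proof:* Move the first row of $A$ to the end and multiply it by $(-1)^{N-1}$. This preserves the positivity of the minors, condition (12), and the property of being a snake. Repeating the operation, we may assume $i=1$.

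For small $\eta>0$, put

$$\psi=\sum_{l=2}^M(-\eta)^{l-2}a_l .$$

Then $\det(a_1,\psi,a_{s_1},\dots,a_{s_{N-2}})>0$ for all $1<s_1<\dots<s_{N-2}$. To see this, note that the lowest-order nonzero term comes from the least $l\ge2$ missing from the $s_j$. Sorting its rows cancels the sign $(-1)^{l-2}$.

Cramer's rule now shows that, for all $1<t_1<\dots<t_{N-1}$,

$$\psi=\mu_0a_1+\sum_{j=1}^{N-1}\mu_ja_{t_j},\qquad(-1)^{j-1}\mu_j>0\quad(j\ge1). \tag{13}$$

Call $u\in K$ *rising* if $u_{t_j}=(-1)^{j-1}$ for some such positions. For $|c|\le1$, maximize $\psi\cdot x$ over the slice $\{x:Ax\in K,\ a_1\cdot x=c\}$. This slice is compact, and it is nonempty by (12). By (13), a rising vector in the slice is the unique maximizer, because it is determined by its values on $N$ independent rows.

Conversely, let $u=Ax$ be a maximizer. Linear programming duality gives $\psi=\mu_0a_1+\sum_{t>1}\mu'_ta_t$ with $\mu'_tu_t=|\mu'_t|$. By Carathéodory's theorem for cones, applied modulo $a_1$, we may assume that at most $N-1$ of the $\mu'_t$ are nonzero. Comparison with (13) shows that exactly $N-1$ are nonzero and that $u$ is rising.

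Each slice thus contains exactly one rising vector. If $u$ is a snake with $|u_1|<1$, then $u$ or $-u$ is rising. This proves part 1.

The rising vector does not depend on $\eta$. Letting $\eta\to0$ shows that it maximizes $v_2$ on its slice. So the upper end of every vertical chord of $Q_i$ is the image of a snake, and by central symmetry so is the lower end.

Reversing the order of the rows multiplies all minors by the same sign, which can be corrected by negating a column. The same conclusion therefore holds for horizontal chords. Every boundary point of a convex polygon is an end of a vertical or a horizontal chord, which proves part 2. ∎

**Proposition 4.** Let $m_i=\max_{v\in K}(v_{i+1}-v_i)$. Then

$$\sum_{i=1}^{M-1}m_i\le\frac{\pi^2}2(N-1).$$

*Proof:* If $N=1$, then (12) makes all rows equal, and every $m_i$ is zero. Let $N\ge2$.

Any $N-1$ rows are independent, so the set of snakes is a union of vertices and edges of the polytope $K$. Let $h^1,\dots,h^R\in V$ be the differences of the endpoints of these edges. For every linear functional $\phi$ on $V$, counting the edges that cross each level gives

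$$\sum_r|\phi(h^r)|=\int_{\mathbf R}\#\{\text{snakes }u:\phi(u)=c\}\,dc. \tag{14}$$

Suppose that $\phi$ is nonzero and depends only on $(v_i,v_{i+1})$. The polygon $Q_i$ is centrally symmetric and has nonempty interior. Each level line with $|c|<\max_K\phi$ therefore meets its boundary twice. By Proposition 3, part 2, the quantity (14) is at least $4\max_K\phi$. For $\phi(v)=v_i$, part 1 shows that it is also at most $4$.

The vectors $p_i=\frac14(h_i^r)_r$ thus satisfy

$$\|p_i\|_1=1,\qquad\|p_{i+1}-p_i\|_1\ge m_i .$$

For every $\xi$, the vector $(\xi\cdot p_i)_i$ lies in $V$, so it has at most $N-1$ sign changes. Take $\xi$ to be a Cauchy vector and sum Proposition 1 over consecutive pairs. ∎

*Proof of Theorem 4:* Suppose that (11) is infeasible. As $(w,H)$ ranges over the solutions of its last two lines, the residuals of the first line form a compact convex set that misses the origin. Hence there are $x^0,\dots,x^M\in\mathbf R^N$ such that

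$$\sum_{i=0}^M\Big(w_{i+1}a_{i+1}-w_ia_i-\sum_jH_{ij}a_j\Big)\cdot x^i>0$$

for all those $(w,H)$.

Put $W_j=\max_i|a_j\cdot x^i|$. Let $w$ be the $j$th coordinate vector, and let $H$ have a single entry $\pm\kappa$ in column $j$, placed to attain $\kappa W_j$. This gives

$$a_j\cdot x^{j-1}-a_j\cdot x^j>\kappa W_j\qquad(1\le j\le M). \tag{15}$$

In particular, $W_j>0$. The rows $\hat a_j=a_j/W_j$ form a Chebyshev design $\hat A$. Every vector $\hat Ax^i$ lies in its polytope $K$, and (12) holds.

Divide (15) by $W_j$ and sum over $j$. With $\hat a_0=\hat a_{M+1}=0$, Proposition 4 gives

$$\kappa M<\sum_{i=0}^M(\hat a_{i+1}-\hat a_i)\cdot x^i\le2+\frac{\pi^2}2(N-1)<\frac{\pi^2}2N,$$

contrary to the choice of $\kappa$. So (11) is feasible.

For any solution and any $v\in V$,

$$\mathrm{TV}(w\circ v)\le\sum_{i,j}|H_{ij}||v_j|\le\kappa\|w\circ v\|_1,$$

which is (5). If $w$ had at most $N$ nonzero entries, some $w\circ v$ would have exactly one nonzero entry. Then (5) would force $\kappa\ge2$. Hence $w$ has more than $N$ nonzero entries, and $\operatorname{diag}(w)A$ has rank $N$. Exact recovery follows from (8), and the time bound is that of linear programming. ∎

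## IV. Worked Examples

### A. Example 1: Nonlinear Curve-Fitting Problem

Take any Chebyshev design, and suppose that the outliers are at least three positions apart. They form a $(\frac13,\frac23)$-scattered set, so Theorem 4 corrects them as soon as $\kappa<\frac12$. When $M\ge10N$, the value $\kappa=0.495$ is admissible.

For the five-parameter model of [1], any 50 distinct nodes therefore admit weights that correct every such pattern. These patterns contain up to 17 outliers of arbitrary size. The same ratio $M/N=10$ works for polynomials of any degree on equispaced nodes, and for real exponentials with arbitrarily close known rates.

More generally, suppose that every $\ell$ consecutive samples hold at most $k$ outliers. The outliers are then $(k/\ell,k)$-scattered, and they are corrected if

$$\frac k\ell\left(1+\frac{\pi^2\ell N}{4M}\right)<\frac12 .$$

Every local fraction below one half is thus tolerated, on windows whose length is a sufficiently small multiple of $M/N$.

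### B. Example 2: A Design With Nearly Equal Leverage

Let $L\ge10$ and $N=L+1$, and let $e_0,\dots,e_L$ be the coordinate vectors. For $j=1,\dots,L$, list $L$ copies of the row $e_j$, followed by one separator row $(-1)^je_0$. The resulting matrix has $M=LN$ rows. All its leverage scores equal $1/L$, and all its maximal minors are $0$ or $1$.

Multiply it on the left by the strictly totally positive matrix $(t^{(i-j)^2})_{i,j}$, with $t>0$ small [20]. By the Cauchy–Binet formula, the product is a Chebyshev design. Its leverage scores tend to $1/L$ as $t\to0$.

Nearly all the mass of the first column lies on the separators. Unweighted LAD therefore fails for suitable outliers at these positions, although they are $L+1$ apart. By Example 1, the weights from (11) correct them.

### C. Example 3: Damped Oscillations and Images

Suppose that every nonzero function of a continuous model has at most $Z<M$ zeros on the sampling interval. Then $\nu\le(Z+1)/(M-Z)$ for any distinct nodes.

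Consider real signals made of $N$ complex exponentials with known exponents, as in spectroscopy. Let their angular frequencies be at most $\Omega$ in modulus, and let the interval have length $T$. By Voorhoeve's complex Rolle theorem [21], the variation of $\arg f$ along a segment exceeds that of $\arg f'$ by at most $\pi$. Removing the exponentials in order of increasing frequency bounds this variation by $(N-1)\pi+3\Omega T$ on horizontal segments of length $T$. Just above the real axis, each real zero contributes at least $\pi$ in the limit. So we may take

$$Z=N-1+3\Omega T/\pi .$$

Hence $O(N+\Omega T)$ samples suffice to correct an outlier in every third position, whatever the damping rates.

For an $m\times m$ image, let $G$ be the union of the chains along its rows and columns. Suppose that, on each of these lines, every model function either vanishes identically or has at most $Z<m$ zeros. Then $\nu\le2(Z+1)/(m-Z)$, and Theorem 2 applies. This covers bivariate polynomials of degree $Z$. It also covers sums of $Z+1$ isotropic Gaussians of common width with arbitrary known centers.

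## V. Conclusion

A bound on the sign changes of a linear model forces an $L_1$ Bernstein inequality after a change of weights. As a result, a fixed LAD network corrects all sufficiently scattered response outliers, up to a local density approaching one half. The constant in this guarantee is optimal over all designs, and for Chebyshev designs the weights come from a linear program of polynomial size.

The weights may be very uneven, so the noise bound (8) controls the weighted fit and not the parameters of an ill-conditioned model. Bursts of length comparable to $1/\nu$ or longer fall outside (3). Two questions remain: the best constant within the class of Chebyshev designs, and the efficient computation of weights for general designs when $N$ is not fixed.
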